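# Online Set Packing with Renewable Capacities: Deterministic Bounds Tight up to an Additive Constant, and the Role of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online $D$-set packing with renewable capacities ($D$-SPaRC), each request offers sets of at most $D$ resources, and used capacity is restored at times chosen by an adversary. For capacities at least $c$, Chaturvedi, Moses, Scheideler, and Wong gave a deterministic algorithm that is $O(c(D^{1/c}-1))$-competitive for $D\ge2$ and 3-competitive for $D=1$. We determine the best deterministic ratio up to an absolute additive constant, for all $D$ and $c$. It lies between $\rho-\min\{c,40\}$ and $\rho+1$, where

$$\rho=\inf_{a>0}\ a\Big(1+\frac{D}{(1+a/c)^c-1}\Big).$$

When all capacities equal $c$, a finite min–max formula gives the ratio exactly without renewals, and renewals add at most 1.

We then turn to randomized algorithms against an oblivious adversary. For every fixed $c\ge2$ and all large $D$, we beat every deterministic algorithm by a constant factor. For $c=2$ the ratio drops from $4\sqrt D-O(1)$ to at most $3.68\sqrt D$. Randomization cannot improve the order $c(D^{1/c}-1)$, and it cannot improve the leading constant when $D\to\infty$ and $c/\log\log D\to\infty$. Finally, we extend the deterministic bounds to sets that mix small and large capacities.

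**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms

**Keywords and phrases** Set packing, online algorithms, renewable resources, lower bounds

## 1 Introduction

An instance of the *$D$-SPaRC problem* [7] has a finite set $V$ of *nodes* with known integer capacities $\hat c(v)\ge1$. The *load* $x_v$ counts the units of $v$ that are currently used up and starts at 0. Requests $r_1,r_2,\dots$ arrive online, and each is a non-empty collection of non-empty sets of at most $D$ nodes. A node is *full* if $x_v=\hat c(v)$, and a set is *feasible* if it has no full node. The algorithm either rejects a request or accepts it with one of its feasible sets, which raises the load of each node in that set by 1.

Between requests, the input may contain *renewals*. A renewal of $v$ lowers $x_v$ by 1 unless $x_v=0$, and a renewal of several units is a sequence of these. The algorithm sees renewals only when they occur.

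An algorithm is *$R$-competitive* if $\mathrm{OPT}\le R\cdot\mathbb E[\mathrm{ALG}]$ on every instance. Here ALG and OPT count the requests accepted by the algorithm and by an optimal offline solution. The input does not depend on the algorithm's random choices. We write $R_{\rm det}(D,c)$ and $R_{\rm rand}(D,c)$ for the infimum of the deterministic and the randomized ratios on instances whose capacities are all at least $c$.

The motivating application in [7] is drone delivery, where nodes are charging stations and sets are routes. Stations hold few batteries, so we want bounds that are accurate at every capacity.

### 1.1 Our Contributions

The main theorem of [7] states that $R_{\rm det}(D,c)=O(c(D^{1/c}-1))$ for $D\ge2$ and that $R_{\rm det}(1,c)\le3$. For $D\geq 2$, its proof gives the bound $1+2c\,(1+\frac1{\ln D})\frac{D}{D-1}(D^{1/c}-1)$. To state our results, define for $a\ge0$

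$$b_k(a)=\frac{k}{\sum_{j=0}^{k-1}(1+a/k)^j},\qquad \rho(D,c)=\min_{a\ge0}\big(a+D\,b_c(a)\big).$$

We have $b_k(0)=1$, and $b_k(a)=a/((1+a/k)^k-1)$ for $a>0$. This quantity is non-increasing in both $a$ and $k$.

We first prove that for all $D,c\ge1$,

$$\rho(D,c)-\min\{c,40\}\ \le\ R_{\rm det}(D,c)\ \le\ \rho(D,c)+1$$

(Theorem 6). The upper bound comes from a greedy algorithm with load-dependent prices. The main step of the lower bound shows that *every* deterministic algorithm gives rise to such prices. We obtain them as the gradient of the adversary's value function. For equal capacities, this yields the exact ratio without renewals and the ratio within 1 with renewals (Theorem 4).

We then show that randomization breaks the deterministic lower bound by a constant factor, for every fixed $c\ge2$ and large $D$ (Theorem 7). The key observation is that a fixed set can be blocked only after many random trials on its nodes, so unsuccessful trials can pay part of the cost of blocking. We also prove that $R_{\rm rand}(D,c)=\Theta(c(D^{1/c}-1))$ for all $D\ge2$ and $c\geq 1$ (Theorem 8).

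| Regime | Bound proved in [7] | $R_{\rm det}$, this paper | $R_{\rm rand}$, this paper |
|---|---|---|---|
| $c=1$ | $(2+o(1))D$ | exactly $D+1$ | $\Theta(D)$ |
| $c=2$, $D$ large | $(4+o(1))\sqrt D$ | in $[4\sqrt D-6,\ 4\sqrt D-3]$ | at most $3.68\sqrt D$ |
| $c,D\to\infty$ | $(2+o(1))c(D^{1/c}-1)$ | $(1+o(1))c(D^{1/c}-1)$ | as $R_{\rm det}$ if $c/\log\log D\to\infty$ |
| $D=1$ | 3 | at most 2 | at most 2 |

Finally, we replace the minimum capacity by the multiset of capacities that a set may contain (Theorem 9). For example, suppose each set has $O(\log D)$ nodes of capacity below $\log_2D$. Our ratio is then $O(\log D)$, whereas the bound of [7] is $O(D)$ as soon as one node has capacity 1.

### 1.2 Related Work

Exponential prices with an acceptance threshold go back to Awerbuch, Azar, and Plotkin [2], and were developed in the primal–dual framework by Buchbinder and Naor [6]. For *unsplittable flow* without renewals, deterministic bounds of the shape $cD^{1/c}$ are due to Azar and Regev [3] and to Kolman and Scheideler [15]. They hold up to constant factors and a shift of the exponent. The lower bound $\Omega(cD^{1/(c-1)})$ that [7] quotes from [15] cannot apply to unit demands as stated, since for $c=2$ it exceeds the upper bound of [7]. We do not use it.

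For *online $b$-matching*, which is the case $D=1$ without renewals, Kalyanasundaram and Pruhs [13] found the exact deterministic ratio $1/(1-(1+1/c)^{-c})$. Theorem 4 extends their result to all $D$. Its adversary uses their idea of reserving for OPT the nodes that the algorithm has not touched. Devanur and Jain [9] and Huang and Kim [12] showed for other allocation problems that the conditions behind a primal–dual analysis are also necessary.

For *online hypergraph matching* with unit capacities, Tröbst and Udwani [18] proved a randomized lower bound of about $D/2$, which we generalize in Theorem 8(a). They also showed that the fractional ratio is $(1+o(1))\ln D$. Borst, Kashaev, and Koh [5] found the exact fractional ratio $(e+1)/(e-1)$ for $D=2$. Accepting a cheapest set with small probability is an idea of Krysta and Vöcking [16], and we cover OPT's choices in expectation as Devanur, Jain, and Kleinberg [10] do. We know of no earlier determination of the integral ratio up to an additive constant for general $D$ and $c$.

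Several works treat *resources that come back*. Kang, Liu, and Udwani [14] handle uncapped replenishment when inventories are large. Chowdhury [8] obtains the ratio of [13] for $D=1$ when each used unit returns after a fixed duration. The case $D=1$ of our problem is close to buffering in multi-queue switches, where the ratio 2 is due to Azar and Richter [4] and was improved by Albers and Schmidt [1]. Our potential function is a streamlined form of the stack of witnesses in [7].

## 2 Priced Greedy Algorithm

A *price system* consists of numbers $0=p_{k,0}\le p_{k,1}\le\dots\le p_{k,k}=1$ for each capacity $k$. For $j<k$, let $g_{k,j}=k(p_{k,j+1}-p_{k,j})$. For a set $S$ of nodes, $p(S)$ and $g(S)$ denote the sums of $p_{\hat c(v),x_v}$ and of $g_{\hat c(v),x_v}$ over $v\in S$.

The *Priced Greedy Algorithm (PGA)* finds a set $S$ of minimum price in the current request and accepts with $S$ if and only if $p(S)<1$. Such a set is feasible because full nodes have price 1. The *geometric prices* with parameter $a\ge0$ are

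$$p_{k,j}=\frac{b_k(a)}k\sum_{i<j}(1+a/k)^i,\qquad\text{so that}\qquad g_{k,j}=a\,p_{k,j}+b_k(a).\tag{1}$$

▶ **Theorem 1.** *With geometric prices, the PGA has competitive ratio at most $1+a+\max_S\sum_{v\in S}b_{\hat c(v)}(a)$, where $S$ ranges over the offered sets. In particular, $R_{\rm det}(D,c)\le\rho(D,c)+1$.*

The theorem follows from (1) and the next lemma, since every chosen set has $p(S)<1$.

▶ **Lemma 2.** *If $1+g(S)\le R$ whenever the PGA chooses a set $S$, then the PGA is $R$-competitive. Without renewals, the condition $1-p(S)+g(S)\le R$ suffices.*

**Proof.** Let $o_v\le\hat c(v)$ be the capacity of $v$ currently available to OPT, and let $x_v$ be the load of the PGA. For a node of capacity $k$, define

$$\Phi_v=o_v\,p_{k,x_v}+\sum_{j<x_v}p_{k,j},$$

and let $\Phi=\sum_v\Phi_v$. This potential is non-negative and starts at 0.

A renewal does not increase $\Phi_v$. If $x_v=0$, then $\Phi_v$ stays 0. Otherwise its new value is at most

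$$(o_v+1)p_{k,x_v-1}+\sum_{j<x_v-1}p_{k,j}=o_vp_{k,x_v-1}+\sum_{j<x_v}p_{k,j}\le\Phi_v.$$

Now consider a request with cheapest set $S$, and let OPT move first. If it accepts with $S^*$, then $\mathrm{OPT}+\Phi$ changes by $1-p(S^*)$. So its move raises $\mathrm{OPT}+\Phi$ by at most $\max\{0,1-p(S)\}$, which is 0 if the PGA rejects. If the PGA accepts, its move raises $\Phi$ by at most $g(S)+p(S)$, and the total increase is at most $1+g(S)$. Summing over the input gives $\mathrm{OPT}\le R\cdot\mathrm{ALG}$.

Without renewals, omit the sum from $\Phi_v$. The move of the PGA then costs at most $g(S)$. ◀

▶ **Lemma 3.** *The function $\rho$ is non-decreasing in $D$ and non-increasing in $c$, and the following hold.*

1. *$c(D^{1/c}-1)\le\rho(D,c)\le\min\{D,\ 2c((D+1)^{1/c}-1)\}$.*
2. *$\rho(D,2)=4\sqrt D-4$ for $D\ge4$.*
3. *For fixed $c\ge2$ and $D\to\infty$, $\rho(D,c)=(1+o(1))\,c^2(c-1)^{1/c-1}D^{1/c}$.*
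4. *For $\min\{c,D\}\to\infty$, $\rho(D,c)=(1+o(1))\,c(D^{1/c}-1)$.*

**Proof.** Monotonicity is inherited from $b_c$. For the upper bounds in item 1, take $a=0$ or $(1+a/c)^c=D+1$. For the lower bound, let $a_0=c(D^{1/c}-1)$. If $a<a_0$, then $Db_c(a)\ge Db_c(a_0)\ge a_0$.

Item 2 follows from $b_2(a)=4/(4+a)$. Item 3 follows from $b_c(a)\sim c^ca^{1-c}$ as $a\to\infty$, with asymptotically optimal choice $a=c((c-1)D)^{1/c}$.

For item 4, fix $K>0$ and choose $a$ with $(1+a/c)^c=KD+1$. Then $\rho\le(1+1/K)a$ and $a\le a_0+KD^{1/c}$. The inequality $1/(1-e^{-z})\le1+1/z$ gives

$$D^{1/c}\le\Big(\frac1c+\frac1{\ln D}\Big)\,c(D^{1/c}-1).\tag{2}$$

Hence $\rho\le(1+1/K+o(1))a_0$, and $K$ was arbitrary. ◀

## 3 Optimality of the Priced Greedy Algorithm

Let $C$ be a finite non-empty multiset of capacities. An instance is *$C$-bounded* if the capacities in every offered set form a sub-multiset of $C$. The main case is $C_{D,c}$, which consists of $D$ copies of $c$.

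A *configuration* $X$ is a non-empty multiset of pairs $(k,j)$ with $0\le j<k$ whose first components form a sub-multiset of $C$. It records the capacities and loads of a feasible set, and $p(X)$ and $g(X)$ are the corresponding sums. Define

$$\gamma(C)=\inf_p\ \max\{\,1-p(X)+g(X)\ :\ p(X)<1\,\},$$

where $p$ ranges over price systems and $X$ over configurations.

▶ **Theorem 4.** *On $C$-bounded instances without renewals, the infimum of the deterministic competitive ratios is exactly $\gamma(C)$. With renewals, it lies in $[\gamma(C),\gamma(C)+1]$.*

**Proof.** Both upper bounds follow from Lemma 2. For the lower bound, let $\mathcal A$ be deterministic and $R$-competitive on $C$-bounded instances without renewals. We construct a price system that certifies $\gamma(C)\le R$.

*The game.* A *stock* is a vector $n$ of non-negative integers indexed by the pairs $(k,j)$ with $k\in C$ and $1\le j\le k$. In the game on $n$, there are $n_{k,j}$ nodes of capacity $k$ on which the player starts with load $j$. There is also an unlimited supply of *fresh* nodes, which have load 0.

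A strategy of the adversary is a finite decision tree of $C$-bounded requests, which the player must answer feasibly. The payoff is $\mathrm{OPT}-R\cdot\mathrm{ALG}$, where OPT starts with load 0 on *all* nodes. Let $U(n)$ be the supremum of the payoffs that the adversary can guarantee. We need four properties, in which $e_{k,j}$ denotes a unit vector.

**(U1)** $0\le U(n)\le Rk_{\max}\|n\|_1$, where $k_{\max}=\max C$.

The empty strategy gives the lower bound. Any strategy mentions finitely many nodes, so the player can simulate $\mathcal A$ on these nodes with zero initial loads. The player copies $\mathcal A$, but rejects whenever $\mathcal A$ uses a node of the stock. This loses at most $k_{\max}\|n\|_1$ acceptances.

**(U2)** $U(n+n')\ge U(n)+U(n')$. In particular, $U$ is monotone.

Play the two games one after the other on disjoint nodes.

**(U3)** $U(n+e_{k,j+1})\ge U(n+e_{k,j})$ for $1\le j<k$, and $U(n+e_{k,k})\ge U(n)+k$.

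A higher load only restricts the player. A full node can be requested $k$ times as a singleton.

For the last property, fix a configuration $X$. Let the stock vector $\xi$ count its members of positive load. Let $\xi^+$ count all its members after their loads are raised by 1, and put $\xi^\circ_{k,j}=\xi_{k,j}/k$.

**(U4)** If $m$ is a positive multiple of all capacities in $C$ and $n\ge2m\xi$, then

$$U(n)\ge\min_{0\le i\le m}\big\{m-Ri+U\big(n+i(\xi^+-\xi)-m\xi^\circ\big)\big\}.$$

For each member $(k,j)$ of $X$, the adversary reserves a separate pool of $2m$ nodes of capacity $k$ and load $j$. It issues $m$ requests. Each offers all sets that take, from every pool, one node that the player has not yet used in this round.

Suppose the player accepts $i$ of them. Every pool still has at least $m$ untouched nodes. So OPT can serve all $m$ requests using $m/k$ untouched nodes from each pool of capacity $k$. The adversary discards these nodes and continues on the remaining stock, which is $n+i(\xi^+-\xi)-m\xi^\circ$.

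*Scaling.* For a real vector $y>0$, the function $t\mapsto U(\lfloor ty\rfloor)$ is superadditive, monotone, and $O(t)$. By Fekete's lemma,

$$\bar U(y)=\lim_{t\to\infty}U(\lfloor ty\rfloor)/t$$

exists and is finite. The function $\bar U$ is monotone, positively homogeneous, and superadditive, and hence concave. Comparing with $(1\pm\delta)y$ shows that $U(n_t)/t\to\bar U(y)$ whenever $n_t/t\to y>0$.

A finite concave function on an open convex set is differentiable almost everywhere [17, Theorem 25.5]. Fix a point $y>0$ of differentiability and let $w=\nabla\bar U(y)$. Define $p_{k,0}=0$ and $p_{k,j}=w_{k,j}/k$. Applying (U3) $\lfloor\varepsilon t\rfloor$ times at $\lfloor ty\rfloor$, and letting $t\to\infty$ and then $\varepsilon\to0$, gives

$$0\le p_{k,1}\le\dots\le p_{k,k}\qquad\text{and}\qquad p_{k,k}\ge1.$$

With $g$ defined from these numbers, we have $w\cdot\xi^\circ=p(X)$ and $w\cdot(\xi^+-\xi)=g(X)$.

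Now apply (U4) with $n=\lfloor ty\rfloor$ and $m/t\to\varepsilon$, for small $\varepsilon>0$. Along a subsequence, the minimizing $i/m$ converges to some $\lambda\in[0,1]$, and so

$$\bar U(y)\ge\varepsilon(1-R\lambda)+\bar U\big(y+\varepsilon(\lambda(\xi^+-\xi)-\xi^\circ)\big).$$

Let $\varepsilon\to0$ along a sequence on which $\lambda$ converges. By differentiability, there is a $\lambda\in[0,1]$ with

$$1-p(X)+\lambda\,(g(X)-R)\le0.$$

If $p(X)<1$, this forces $g(X)<R$, and therefore $1-p(X)+g(X)\le R$.

Finally, replace every $p_{k,j}$ by $\min\{p_{k,j},1\}$. The result is a price system. A configuration whose new price is below 1 keeps its price, and its value $g(X)$ does not increase. Hence $\gamma(C)\le R$. ◀

It remains to show that no price system is much better than the geometric one.

▶ **Lemma 5.** *For all $D,c\ge1$, we have $\gamma(C_{D,c})\ge\rho(D,c)-\min\{c,40\}$.*

**Proof.** Fix a price system and drop the index $c$. Write $\rho=\rho(D,c)$ and $R=\max\{g(X):p(X)<1\}$. It suffices to prove $R\ge\rho-\min\{c,40\}$, so assume $R<\rho$. Then $p_{c-1}>0$, since otherwise $D$ copies of load $c-1$ would give $R\ge cD\geq\rho$. In particular $c\ge2$. Moreover,

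$$\sum_{j<c}g_j=c,\qquad g_j\le\min\{c,R\},\qquad g_j\le2R\max\{p_j,1/D\}.\tag{3}$$

For the last bound, take $D$ copies of $j$ if $p_j<1/D$, and take $\lceil1/p_j\rceil-1\ge1/(2p_j)$ copies if $1/D\le p_j<1$. If $p_j=1$, then $g_j=0$.

*A distribution on loads.* For $a\ge0$ and $b=b_c(a)$, let $\pi_j=Z/(ap_j+b)$ for $0\le j<c$, where $Z$ normalizes $\pi$. Let $\mu=\sum_j\pi_jp_j$, which is positive. For $a>0$,

$$\prod_{j<c}\Big(1+\frac ac\cdot\frac{g_j}{ap_j+b}\Big)=\prod_{j<c}\frac{ap_{j+1}+b}{ap_j+b}=\frac{a+b}b=\Big(1+\frac ac\Big)^c.$$

The AM–GM inequality therefore gives $\sum_jg_j/(ap_j+b)\ge c$, and this also holds for $a=0$. Hence $\sum_j\pi_jg_j\ge cZ=a\mu+b$.

The mean $\mu$ is continuous in $a$. It tends to 0 as $a\to\infty$, because $p_0=0$ and $b/a\to0$. Fix the smallest $a$ with $\mu\le1/D$. Then $a=0$ or $\mu=1/D$, and in both cases

$$D\sum_j\pi_jg_j\ge a+Db\ge\rho.$$

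*Rounding to configurations.* Let $i$ range over the loads with $p_i<\mu$, and $j$ over the loads below $c$ with $p_j\ge\mu$. Define

$$M=\sum_i\pi_i(\mu-p_i)=\sum_j\pi_j(p_j-\mu)>0,\qquad\lambda_{ij}=\frac{\pi_i\pi_j(p_j-p_i)}M,\qquad\theta_{ij}=\frac{\mu-p_i}{p_j-p_i}.$$

Then $\sum_i\lambda_{ij}\theta_{ij}=\pi_j$ and $\sum_j\lambda_{ij}(1-\theta_{ij})=\pi_i$, so the $\lambda_{ij}$ sum to 1.

Consider the configuration with $\lceil D\theta_{ij}\rceil-1$ members of load $j$ and with its other members, up to a total of $D$, of load $i$. Its price is strictly below $D\mu\le1$. Thus

$$R\ge D\theta_{ij}g_j+D(1-\theta_{ij})g_i-g_j.$$

Averaging with the weights $\lambda_{ij}$ yields

$$\rho\le a+Db\le R+\Lambda,\qquad\text{where }\Lambda=\sum_{i,j}\lambda_{ij}g_j\le\min\{c,R\}.\tag{4}$$

It remains to show $\Lambda\le40$. This is clear if $c\le40$. It is also clear if $D\le100$, since then $R<\rho(100,2)=36$. So let $c>40$ and $D>100$.

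*Bounding the rounding loss.* Put $\tau=D^{-1/2}$ and $s=(\sqrt D+1)^{1/c}\le1+\sqrt D/40$. We claim that $b\le a\tau$. Otherwise $a<c(s-1)$, and so

$$Db\ge Db_c(c(s-1))=\sqrt D\,c(s-1).$$

On the other hand, (4) and Lemma 3 give $Db\le2R\le4c(s^2-1)$. Together these imply $\sqrt D\le4(s+1)\le8+\sqrt D/10$, which is false.

Let $N$ be the number of loads $j<c$ with $p_j\ge\tau$. By (3), $p_{j+1}\le(1+2R/c)\max\{p_j,\tau\}$, and so $1=p_c\le\tau(1+2R/c)^{N+1}$. Lemma 3 and Bernoulli's inequality give

$$1+2R/c\le1+4((D+1)^{1/c}-1)\le(D+1)^{4/c}\le D^{5/c}.$$

Hence $N\ge c/10-1\ge3c/40$.

Each of these $N$ loads satisfies $\mu\le p_j/10$ and $ap_j+b\le2ap_j$. It therefore contributes at least $Z/(3a)$ to $M$. Since $\pi_jp_j\le Z/a$ for every $j$, we obtain

$$\sum_i\lambda_{ij}\le\pi_jp_j/M\le3/N.$$

By (3), $\Lambda\le3c/N\le40$. ◀

Combining Theorem 1, Theorem 4, and Lemma 5 gives our main result.

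▶ **Theorem 6.** *For all $D,c\ge1$,*

$$\rho(D,c)-\min\{c,40\}\le R_{\rm det}(D,c)\le\rho(D,c)+1.$$

*The lower bound holds even if all capacities equal $c$ and there are no renewals.*

For $c=1$ there is only one price system, and $\gamma(C_{D,1})=D+1$. Since $\rho(D,1)=D$, we get $R_{\rm det}(D,1)=D+1$ exactly.

## 4 Priced Greedy Algorithm with Randomization

### 4.1 Beating all deterministic algorithms

▶ **Theorem 7.** *For every fixed $c\ge2$ there is a $\delta_c>0$ such that $R_{\rm rand}(D,c)\le(1-\delta_c)\rho(D,c)$ for all sufficiently large $D$. One can take $\delta_2=0.08$.*

By Theorem 6, no deterministic algorithm attains this ratio for large $D$.

**Proof.** All asymptotics are for $D\to\infty$ and are uniform over instances. We choose constants $P\in(0,1)$ and $\kappa>0$ at the end, and set

$$\alpha=\kappa e^{-1-P/\kappa},\qquad\sigma=P+\alpha,\qquad G=P+\kappa\big(1-e^{-(1-P)/\kappa}\big).$$

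Since $e^{z-1}\ge z$ for all real $z$, we have

$$P+\alpha e^z\ge\kappa z\quad\text{for all }z.\tag{5}$$

Let $a=c((c-1)\sigma D)^{1/c}$, $b=b_c(a)$, and $q=1/(aD)$. As in Lemma 3, $a+\sigma Db=(\sigma^{1/c}+o(1))\rho(D,c)$. Let $p_j$ be the geometric prices for capacity $c$ and parameter $a$. By (1), $p_{c-1}=(1+o(1))c/a$.

*The algorithm.* Call a node *small* if its capacity is exactly $c$. Every other node has its geometric price with parameter $a$ as its *base price*. A small node has base price $\sigma p_j$ at load $j<c$ and base price $P$ at load $c$. For large $D$, these are non-decreasing in the load.

A small node also has a counter $h_v$, which starts at 0 and is reset to 0 by every renewal of $v$. The counter determines a *surcharge*

$$s_v=\frac{c\alpha}a\Big(\Big(1+\frac1{cD}\Big)^{h_v}-1\Big).$$

The price $y_v$ of a node is its base price plus its surcharge, if any, and $y(S)=\sum_{v\in S}y_v$.

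For each request, the algorithm repeats the following at most $D$ times.

1. Find a feasible set $S$ in the request that minimizes $y(S)$. If there is none, or if $y(S)\ge1$, reject and stop.
2. Make a *trial* on $S$. Increment $h_v$ for every small $v\in S$ of load $c-1$. Then, with probability $q$, accept with $S$ and stop.

If all $D$ trials fail, the request is rejected. Note that $h_v>0$ only if $x_v\ge c-1$.

*The cost of a trial.* Conditioned on the past, a trial on $S$ satisfies

$$\hat c(v)\,\mathbb E[\Delta y_v]\le q(ay_v+\sigma b)\qquad\text{for all }v\in S.\tag{6}$$

For a small node of load below $c-1$, this is (1). For a node that is not small, it follows from (1) and $b_{c+1}(a)=o(b)$. For a small node of load $c-1$, the surcharge grows by $q(\alpha+as_v/c)$, and so

$$c\,\mathbb E[\Delta y_v]=q\big(c(P-\sigma p_{c-1})+c\alpha+as_v\big)=q\big(\sigma c(1-p_{c-1})+as_v\big)=q(ay_v+\sigma b).$$

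Fix an optimal solution. Let $\Phi_v$ be $o_vy_v$ plus the sum of the base prices of $v$ at all loads below $x_v$, and let $\Phi=\sum_v\Phi_v$. As in Lemma 2, renewals do not increase $\Phi$. By (6) and $y(S)<1$, a trial increases $\Phi$ by at most $q(ay(S)+\sigma bD+1)$ in expectation.

Give each request $r_t$ a credit $u_t$. Each of its trials adds $(1-y(S))/D=qa(1-y(S))$, where $y(S)$ is the price before the trial. Acceptance adds a further 1. A trial thus raises $\Phi+\sum_tu_t$ by at most $q(a+\sigma bD+2)$ in expectation, and it raises ALG by $q$ in expectation.

This time let OPT move after the algorithm. If it serves $r_t$ with $S_t^*$, then $\Phi$ drops by the current price $Y_t=y(S_t^*)$. Since $\Phi$ starts at 0 and stays non-negative,

$$\sum_{t\text{ served by OPT}}\mathbb E[u_t+Y_t]\le(a+\sigma bD+2)\,\mathbb E[\mathrm{ALG}].\tag{7}$$

*Covering a request of OPT.* We claim that each term on the left is at least $G-o(1)$. Fix $t$ and write $S^*=S_t^*$. We have $u_t+Y_t\ge1$ in each of the following cases.

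- The algorithm accepts $r_t$, so that $u_t\ge1$.
- It rejects and $S^*$ is feasible. Then either it stopped with $Y_t\ge1$, or it made $D$ trials. Prices only rise during trials, so each trial had price at most $Y_t$, and $u_t\ge1-Y_t$.
- The set $S^*$ contains a full node that is not small, so that $Y_t\ge1$.

In the remaining case, $S^*$ contains a full small node when $r_t$ arrives.

Call a trial for an earlier request *critical* if it increments the counter of a node of $S^*$ that is not renewed between this trial and $r_t$. The input and $S^*$ are fixed, so whether a trial is critical is determined before its coin is tossed. List the coins of the critical trials in order, and extend the list by independent coins of bias $q$. The position $N$ of the first success is then geometrically distributed with parameter $q$.

In the remaining case, the trial that last filled the full node was critical and successful. So at least $N$ critical trials took place, and $\sum_{v\in S^*}h_v\ge N$. For a small node of load at least $c-1$, apply (5) with $z=h_v\ln(1+1/(cD))$ to get

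$$\sigma p_{c-1}+s_v\ge(1-o(1))\frac ca(P+\alpha e^z)\ge(1-o(1))\,\kappa qh_v.$$

The price of a full small node exceeds the left side by $P-\sigma p_{c-1}=P-o(1)$. Therefore, in all cases,

$$u_t+Y_t\ge\min\{1,\ P-o(1)+(1-o(1))\kappa qN\}.$$

As $q\to0$, the variable $qN$ converges in distribution to an exponential variable $E$ of mean 1. Since $\mathbb E\min\{1,P+\kappa E\}=G$, the claim follows. By (7), the competitive ratio is at most $(\sigma^{1/c}/G+o(1))\,\rho(D,c)$.

*The constants.* Take $\kappa=1/\ln(4c)$ and $P=1-\kappa/c$. Then

$$G=1-\kappa\big(e^{-1/c}-1+1/c\big)\ge1-\frac{\kappa}{2c^2},$$

and hence $G^c\ge1-\kappa/(2c)$. Also $\sigma\le1-\kappa/c+\kappa e^{-1/\kappa}=1-3\kappa/(4c)$. Thus $\sigma^{1/c}<G$, as required.

For $c=2$, take $P=0.42$ and $\kappa=0.63$ instead. Then $\sigma<0.5391$ and $G>0.799$, so $\sqrt\sigma/G<0.919$. ◀

### 4.2 Limits of randomization

▶ **Theorem 8.** *The following bounds hold.*

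*(a) If $D^{1/c}\ge2e$, then $R_{\rm rand}(D,c)\ge cD^{1/c}/(4e)$.*

*(b) As $D\to\infty$, uniformly in $c$,*
$$R_{\rm rand}(D,c)\ge\big(1-o(1)-O(\tfrac{\ln\ln D}c)\big)\,c(D^{1/c}-1).$$

*Consequently, $R_{\rm rand}(D,c)=\Theta(c(D^{1/c}-1))$ for all $D\ge2$ and $c\ge1$.*

**Proof.** Both parts use a random input on nodes of capacity $c$, divided into phases. In each phase, $c$ identical requests offer the same disjoint sets. One of these sets is then drawn uniformly at random, and each of its nodes is renewed $c$ times. OPT accepts all requests by using the drawn sets. It suffices to bound the expected gain of an arbitrary algorithm on this input.

(a) Let $m=\lfloor cD^{1/c}/(2e)\rfloor+1\ge c+1$. The nodes are the pairs $(T,f)$, where $T\subseteq\{1,\dots,m\}$, $|T|=c+1$, and $f:T\to\{0,1\}$. Phase $t\le m$ offers the two sets

$$S_{t,i}=\{(T,f):t\in T,\ f(t)=i\},\qquad i\in\{0,1\}.$$

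Each has size $\binom{m-1}c2^c\le(2e(m-1)/c)^c\le D$.

Let $i_t$ be the index drawn in phase $t$, and call an acceptance *wrong* if it uses $S_{t,1-i_t}$. Suppose there are $c+1$ wrong acceptances. Their phases lie in some $T$ of size $c+1$. The node $(T,f)$ with $f(t)=1-i_t$ for all $t\in T$ is then used $c+1$ times and never renewed, which is impossible.

Every acceptance is wrong with probability $1/2$. Hence $\mathbb E[\mathrm{ALG}]\le2c$, while $\mathrm{OPT}=cm$.

(b) Let $\varepsilon=1/\ln D$, $K=60\ln^3D$, and $L=D^3$. Take $D$ large enough that $\beta=K/D\le1$. Define $a$ by $(1+a/c)^c=1+1/\beta$, so that $a\le D$. There are $LD$ nodes, and each phase offers the parts of a new uniformly random partition into $L$ sets of size $D$.

Give node $v$ the weight $\beta(1+a/c)^{x_v}\in[\beta,2]$. Let $Z$ and $Z'$ be the total weights before and after a phase. Call the partition *good* if every part has weight in $(1\pm\varepsilon)Z/L$ at the start of the phase.

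A sum sampled without replacement from numbers in $[0,2]$ deviates from its mean $\nu$ by more than $\varepsilon\nu$ with probability at most $2e^{-\varepsilon^2\nu/6}$ [11]. Here $\nu=Z/L\ge K$. So the partition fails to be good with probability at most $2LD^{-10}=2D^{-7}$.

Let $\ell\le c$ count the acceptances of the phase on sets other than the drawn one, and put

$$\theta=(1-\varepsilon)a\ell/c-(1+\varepsilon).$$

Then $|\theta|\le D+2$. Each acceptance multiplies the weight of its set by $1+a/c$, and the renewal removes at most the weight of the drawn set. For a good partition we therefore have $Z'\ge Z(1+\theta/L)$, and so $L\ln(Z'/Z)\ge\theta-\theta^2/L$. For any partition, $L\ln(Z'/Z)\ge-L\ln(1+D)\ge\theta-2D^4$. Hence

$$L\,\mathbb E[\ln(Z'/Z)]\ge\mathbb E[\theta]-o(1).$$

Since $\ln Z$ stays in a bounded interval, the average of $\mathbb E[\ell]$ over sufficiently many phases is at most $(1+o(1))c/a$. Moreover, $\mathbb E[\ell]$ is $1-1/L$ times the expected number of acceptances in the phase. The ratio is therefore at least $(1-o(1))a$. Finally,

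$$a\ge c\big((D/K)^{1/c}-1\big)\ge c(D^{1/c}-1)-D^{1/c}\ln K,$$

and (2) gives (b).

For the last assertion, the upper bound follows from Theorem 1 and Lemma 3. For the lower bound, use (a) if $D^{1/c}\ge2e$. Otherwise $c=\Omega(\ln D)$, and (b) applies for large $D$. For bounded $D$, note that $c(D^{1/c}-1)\le D-1$ and that every ratio is at least 1. ◀

## 5 Extension to Non-uniform Capacities

A bound in terms of the minimum capacity treats every node as a bottleneck. The PGA does better when bottlenecks are rare within each set. For a multiset $C$ of capacities, let $B(a)=\sum_{k\in C}b_k(a)$, counted with multiplicity, and let $\rho(C)=\min_{a\ge0}(a+B(a))$.

▶ **Theorem 9.** *For every $C$, the optimal deterministic ratio on $C$-bounded instances lies between $\rho(C)/3$ and $\rho(C)+1$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, choose $a$ with $a=2B(a)$, so that $\rho(C)\le3a/2$. Let $p^*$ be the geometric prices for this $a$, and let $p$ be any price system.

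For each $k\in C$, take the least $j$ with $p_{k,j+1}\ge p^*_{k,j+1}$. Then $p_{k,j}\le p^*_{k,j}<1$, and (1) gives $g_{k,j}\ge ap_{k,j}+b_k(a)$. Let $X$ consist of these pairs, one for each member of $C$.

If $p(X)<1$, then $g(X)\ge B(a)=a/2$. Otherwise $X$ contains a configuration $X'$ with price in $[1/2,1)$. To find it, take a single member of price at least $1/2$, or, if there is none, add members until the price reaches $1/2$. Then $g(X')\ge a/2$. In both cases $\gamma(C)\ge a/2$, and Theorem 4 completes the proof. ◀

For example, let $D\ge2$ and suppose that each set has at most $d$ nodes of capacity below $\log_2D$. Take $a=\log_2D$. Then $b_k(a)\le1$ for all $k$, and $b_k(a)\le a/(D-1)$ for $k\ge a$. By Theorem 1, the ratio is $O(d+\log D)$.

## 6 Conclusion

We determined the deterministic competitive ratio of $D$-SPaRC up to an additive constant, and the randomized ratio up to a constant factor. For each fixed minimum capacity $c\ge2$ and large $D$, the two differ by a constant factor.

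Two gaps remain. Theorem 4 bounds the additive cost of renewals by 1 but does not determine it, and our algorithm may lose here because it remembers only the current loads. We also do not know the leading constant for randomized algorithms at fixed capacity. For $c=2$, we have only shown that it lies between $1/(2e)$ and $3.68$.
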